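# Gaussian Covariance Sensing with Random Signs: A $d^{3/2}$ Threshold and the Sharp Minimax Risk for $n\gtrsim d$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for covariance sensing from quadratic measurements usually require sensing entries with fourth moment larger than one. This excludes random signs, whose measurements depend on the diagonal of a matrix only through its trace. We show that when the measured matrix is a Gaussian sample covariance matrix, the variances can still be recovered from its sampling error. Consider $m$ measurements with Gaussian noise of variance $\sigma^2\ge0$, and $n\ge C_0d$ samples in a large dimension $d$. Let the covariance have eigenvalues in a fixed interval $[1/\kappa,\kappa]$ and at most $\sqrt d/\log d$ nonzero entries per row. We prove that the minimax squared error for its diagonal has order $\min\{d,(1+\gamma)^2\}$, where $\gamma=(d^2+n\sigma^2)/m$. Without noise, the average error therefore vanishes exactly when $m\gg d^{3/2}$. With noise, more samples eventually make the problem harder. If also $n\gg d$, $1\ll\gamma\ll\sqrt d$, and the row sparsity is $o(\sqrt d/\log d)$, we find the exact constant, which is attained in polynomial time. In the noiseless case we also find the rate of the best nonadaptive sign design, whose threshold is $d$.**

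***Index Terms*—Covariance sensing, quadratic measurements, Rademacher design, minimax lower bound, Fisher information, variance components.**

## I. Introduction

Compressive covariance sensing estimates the covariance matrix of a high-dimensional signal from a small number of stored energies. Given observations $x_1,\dots,x_n\in\mathbb R^d$ with covariance $\Sigma$, the quadratic model records

$$y_i=a_i^\top Sa_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

where $S=\frac1n\sum_sx_sx_s^\top$ is the sample covariance matrix. Wang and Zhao [1] estimate a sparse, well-conditioned $\Sigma$ from (1) by least squares with a log-determinant barrier and a nonconvex penalty.

Their Assumption 1 requires the standardized sensing entries to have fourth moment strictly larger than one. The same condition appears in Chen, Chi and Goldsmith [2], in Cai and Zhang [3], and in the recent heavy-tailed theory of Huang and Li [4]. Among real standardized distributions it excludes only random signs, which are the modulation used in the random demodulator [5]. The reason for the exclusion is that

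$$a^\top Ha=\operatorname{tr}H+2\sum_{j<l}H_{jl}a_ja_l\qquad\text{for }a\in\{\pm1\}^d.\tag{2}$$

Diagonal matrices with equal traces thus give identical measurements. Krahmer and Liu [6] and Krahmer and Stöger [7] overcome this for rank-one matrices generated by sufficiently flat vectors, where the off-diagonal entries determine the diagonal. No such relation holds for a sparse positive definite matrix.

This obstruction concerns a fixed matrix, whereas $S$ is random. The sizes of its off-diagonal fluctuations depend on the diagonal of $\Sigma$. The analysis in [1] treats $S-\Sigma$ as an error term. We use it as the signal.

### A. Contributions

We ask (a) whether the fourth-moment condition can be dropped, (b) what this costs, and (c) whether the cost comes from using signs or from drawing them independently.

In the following summary the data and noise are Gaussian, $d$ is large, and $n\ge C_0d$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and each row has at most $k\le\sqrt d/\log d$ nonzero entries. Let $\mathcal R$ be the minimax squared error for the diagonal under random signs, and put

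$$\gamma=\frac{d^2+n\sigma^2}{m}.$$

For (a), we construct a polynomial-time estimator of the variances. For (b), we prove a matching lower bound, so that for all $m$ and $\sigma$,

$$\mathcal R\asymp\min\{d,(1+\gamma)^2\}.$$

We also obtain the exact constant in an asymptotic regime. For example, if $\sigma=0$, $n\gg d$, $k\log d\ll\sqrt d$ and $d^{3/2}\ll m\ll d^2$, then

$$\mathcal R=(1+o(1))\,\frac{\kappa^2d^4}{2m^2}.$$

When $n\ge kd\log d$, both statements also hold for the Frobenius error of the whole matrix. For (c), we show that when $\sigma=0$ the best nonadaptive sign design has risk of order $\min\{d,1+d^2/m\}$. The exponent $3/2$ is therefore a cost of independence.

The last step of our estimator is a moment estimator of variance components, an idea that goes back to Haseman and Elston [8]; see Dicker [9] for high-dimensional regression. Azizyan, Krishnamurthy and Singh [10] prove lower bounds for compressive covariance estimation with a fresh projection of each sample, so that their observations are independent. In (1), all measurements share one Wishart matrix, which is close to Gaussian in total variation only when $n\gg d^3$ [11]. To reach $n\asymp d$, we bound the Fisher information in a linear sketch of a strongly log-concave vector (Lemma 12). Its proof uses standard tools for such measures [12], and we combine it with the van Trees inequality [13].

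### B. Organization

Section II describes the model, and Section III the estimator. Section IV states the results. Sections V and VI discuss their scope and conclude. All proofs are in the appendices.

### C. Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product. The vectors $e_j$ form the standard basis, and $\mathbf 1$ is their sum.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$. A subscript $\alpha$ or $\epsilon$ indicates further dependence. The symbol $O_2(b)$ denotes a random variable with $L^2$ norm at most $Cb$.

## II. Preliminaries

### A. The Measurement Model

**Assumption 1.** *In (1), the $x_s$ are i.i.d. $N(0,\Sigma)$, the $\eta_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$, and $a_i\in\{\pm1\}^d$. The data, the noise and the design $(a_1,\dots,a_m)$ are mutually independent.*

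The design consists of *random signs* if its entries are independent and uniform. Estimators may use the design and the parameters $n,\sigma,\kappa$. We put

$$E=S-\Sigma,\qquad t=\frac{\operatorname{tr}\Sigma}{d},\qquad v=\frac{d^2}{n}+\sigma^2,$$

so that $\gamma=nv/m$.

### B. The Design Matrix

Define

$$\phi(a)=\big(1,(a_ja_l)_{j<l}\big),\qquad \beta(H)=\big(\operatorname{tr}H,(2H_{jl})_{j<l}\big).$$

Then (2) reads $a^\top Ha=\langle\phi(a),\beta(H)\rangle$. We index the first coordinate by $0$ and the others by unordered pairs, and write $\phi_i=\phi(a_i)$. For random signs, the coordinates of $\phi(a)$ are orthonormal.

Let $A\in\mathbb R^{m\times d}$ have rows $a_i^\top$, and let $G\in\mathbb S^m$ have entries $(a_i^\top a_{i'})^2$.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon\in(0,1)$ such that random signs satisfy the following, with probability tending to one as $d\to\infty$, uniformly in $m$:*

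- $\|A\|_2\le\sqrt m+C\sqrt d$;
- *if $m\le c_\epsilon d^2$, then $\lambda_{\min}(G)\ge(1-\epsilon)d^2$.*

### C. A Motivating Example

Let $\Sigma$ be diagonal. The oracle estimator of [1, Remark 13] then minimizes a least-squares term plus $-\tau\log\det$ over diagonal matrices. For sign vectors, the first term depends only on the trace. When $\tau>0$, the arithmetic–geometric mean inequality shows that the oracle returns a multiple of $I$. Its worst-case squared error has order $d$ for every $m$ and $n$.

On the other hand, $n\,\mathbb EE_{jl}^2=\Sigma_{jj}\Sigma_{ll}$ for $j\ne l$. The row energy

$$U_j=n\sum_{l\ne j}E_{jl}^2\tag{3}$$

is therefore close to $td\,\Sigma_{jj}$. By (2), it involves only entries to which the measurements respond. We shall estimate this energy without recovering the entries themselves.

## III. Estimation Algorithm

The algorithm removes the trace and the sparse off-diagonal signal, and then estimates (3) from the residuals. Fix $\alpha\in(0,1/8]$. Split the measurements into batches $\mathcal I_1,\mathcal I_2$ of size $m_0=\lceil\alpha m\rceil$ and a batch $\mathcal I_3$ of size $m_1=m-2m_0$. For a sufficiently large constant $C_1=C_1(\kappa)$, put

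$$\lambda=C_1\sqrt{(1/n+v/m_0)\log d}.$$

**Algorithm 1: Variance estimation from residual energies.**

1. Let $\beta^{(1)}$ minimize $\|\beta\|_1$ subject to $\sum_{i\in\mathcal I_1}(y_i-\langle\phi_i,\beta\rangle)^2\le6\kappa^2m_0v$. Take $\beta^{(1)}=0$ if this is infeasible.
2. Compute
$$\tilde\beta=\beta^{(1)}+\frac1{m_0}\sum_{i\in\mathcal I_2}\big(y_i-\langle\phi_i,\beta^{(1)}\rangle\big)\phi_i.$$
Set $\hat\beta_0=\tilde\beta_0$, $\hat\beta_{jl}=\tilde\beta_{jl}\,1\{|\tilde\beta_{jl}|>\lambda\}$, and $\hat t=\max\{\hat\beta_0/d,1/\kappa\}$.
3. For $i\in\mathcal I_3$, put $r_i=y_i-\langle\phi_i,\hat\beta\rangle$. With sums over $i\in\mathcal I_3$, compute
$$T_j=\frac1{m_1(m_1-1)}\sum_{l\ne j}\Big[\Big(\sum_ir_ia_{ij}a_{il}\Big)^2-\sum_ir_i^2\Big].$$
4. Output $\hat\theta_j$, the value $nT_j/(4\hat td)$ clipped to $[1/\kappa,\kappa]$.
5. Form the matrix with diagonal $\hat\theta$ and off-diagonal entries $\hat\beta_{jl}/2$. Output its Frobenius projection $\hat\Sigma$ onto $\{H:\kappa^{-1}I\preceq H\preceq\kappa I\}$.

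This requires one convex program, $O(md^2)$ arithmetic operations, and one eigendecomposition.

## IV. Statistical Theory

### A. Assumptions

**Assumption 3.** *For a fixed $\kappa>1$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Each row of $\Sigma$ has at most $k$ nonzero entries, where $1\le k\le\sqrt d/\log d$.*

No minimum signal strength is assumed.

**Definition 4.** Under Assumption 1 with random signs, let

$$\mathcal R=\inf_{\hat\theta}\sup_\Sigma\mathbb E\sum_j(\hat\theta_j-\Sigma_{jj})^2,\qquad \mathcal R_F=\inf_{\hat\Sigma}\sup_\Sigma\mathbb E\|\hat\Sigma-\Sigma\|_F^2.$$

The infima range over all estimators, and the suprema over the matrices in Assumption 3. Let $\mathcal R_{\rm opt}$ be the first risk with a further infimum over all sign designs allowed by Assumption 1, deterministic or random.

The leading constant is described by

$$\rho(t)=\frac{(2t^2d^2+n\sigma^2)^2}{8t^2m^2}.$$

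On $[1/\kappa,\kappa]$ we have $\rho\asymp\gamma^2$. Since $\sqrt\rho$ is convex, the maximum is attained at an endpoint.

### B. Statistical Guarantees

**Theorem 5 (Upper bound).** *Let Assumptions 1 and 3 hold with random signs. There are $c_\alpha,C_\alpha>0$ such that, if $n\ge\log d$ and $1+\gamma\le c_\alpha\sqrt d$, Algorithm 1 satisfies*

$$\mathbb E\sum_j(\hat\theta_j-\Sigma_{jj})^2\le(1+C\alpha)\rho(t)+C_\alpha\Big(1+\gamma+\frac dn+\frac{(1+\gamma)^2k^2\log^2d}{d}\Big).\tag{4}$$

*The same bound, increased by $C_\alpha(1+\gamma)kd\log d/n$, holds for $\mathbb E\|\hat\Sigma-\Sigma\|_F^2$.*

### C. Lower Bound and Consequences

**Theorem 6 (Lower bound for every sign design).** *Let Assumption 1 hold with a fixed design. Let $0<\epsilon\le1/2$, $n\ge C_\epsilon d$, and $1/\kappa\le t_-<t_+\le\kappa$. There is a prior on diagonal matrices with entries in $[t_-,t_+]$, depending only on $d$ and this interval, under which every estimator satisfies*

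$$\mathbb E\sum_j(\hat\theta_j-\Sigma_{jj})^2\ge\frac{(d-1)^2}{\mathcal J+4\pi^2d/(t_+-t_-)^2}-\kappa^2de^{-d}.\tag{5}$$

*Here, with the convention $1/0=\infty$,*

$$\mathcal J=\frac2{(1-\epsilon)^3}\min\left\{\frac{4t_+^3d^2m\|A\|_2^2}{t_-\big(2t_-^2\lambda_{\min}(G)+n\sigma^2\big)^2},\ \frac{\min\{m,d^2\}}{t_-^2}\right\}.\tag{6}$$

For random signs, the two bounds match.

**Theorem 7 (Minimax rate).** *There are $C_0$ and $d_0=d_0(\kappa)$ such that, for $d\ge d_0$, $n\ge C_0d$, and all $m\ge1$ and $\sigma\ge0$, the risk in Definition 4 satisfies*

$$\mathcal R\asymp\min\{d,(1+\gamma)^2\}.$$

*If also $n\ge kd\log d$, the same holds for $\mathcal R_F$.*

**Theorem 8 (Exact constant).** *In Definition 4, let $d\to\infty$ with $n/d\to\infty$, $k\log d=o(\sqrt d)$, $\gamma\to\infty$ and $\gamma=o(\sqrt d)$. Then*

$$\mathcal R=(1+o(1))\max\{\rho(1/\kappa),\rho(\kappa)\}.$$

*Algorithm 1 attains this when $\alpha\to0$ sufficiently slowly. If also $n\ge kd\log d$, the same statements hold for $\mathcal R_F$.*

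**Theorem 9 (Best sign design).** *In Definition 4, let $d\ge d_0$ and $n\ge C_0d$. If $\sigma=0$, then*

$$\mathcal R_{\rm opt}\asymp\min\{d,1+d^2/m\}.$$

*If $n\sigma^2\ge md$, then $\mathcal R_{\rm opt}\asymp d$.*

*Remark 10.* In the setting of Theorem 7, $\mathcal R/d\to0$ as $d\to\infty$ if and only if

$$m\gg d^{3/2}+n\sigma^2/\sqrt d.$$

The rate increases with $n$ when $\sigma>0$, because averaging more samples shrinks the informative fluctuations below the noise. By Theorem 9, no nonadaptive sign design escapes this effect.

## V. Discussion

### A. Comparison with the Oracle Rate

Corollary 15 of [1] states a squared error of order $s^*/(mn)$, where $s^*$ is the number of nonzero entries. We have not used this rate as a benchmark. For $m\gg s^*/d$ it is smaller than $d/n$, an order that is unavoidable even when $S$ is fully observed. It therefore cannot hold uniformly in that range. None of our proofs relies on [1].

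### B. Remaining Regimes

Theorem 5 allows $n<d$, but our lower bound does not, and we leave that range open. We also do not determine the constant when $\gamma\asymp1$ or $\gamma\asymp\sqrt d$. Finally, the link between the row energies and the variances uses Gaussian fourth moments. We make no claim for general sub-Gaussian data.

## VI. Conclusion

For sparse, well-conditioned Gaussian models, sampling error reveals the variances that sign measurements of the population covariance would miss. When $n\ge C_0d$, we have found the minimax rate for all measurement counts and noise levels. Without noise, the threshold for vanishing average error is $d^{3/2}$ for independent signs and $d$ for designed signs.

## Appendix A: Technical Lemmata

### A. Published Results

We use Bernstein's inequality and the following facts.

**(F1)** [14, Thm. 9.21] A polynomial $f$ of degree at most two in random signs satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$. Hence, for fixed $\delta$, the variable $r=\langle\phi(a),\delta\rangle+\eta$ satisfies

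$$\mathbb E[r\phi(a)]=\delta,\quad \mathbb Er^2=\omega:=\|\delta\|_2^2+\sigma^2,\quad \mathbb Er^4\le81\omega^2,\quad \|r\|_{\psi_1}\le C\sqrt\omega,\tag{7}$$

where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

**(F2)** [15, Thm. 5.39] Let $X\in\mathbb R^{N\times d}$ have i.i.d. standard Gaussian or sign entries. With probability at least $1-e^{-d}$, all unit vectors $u$ satisfy $\big|\|Xu\|_2-\sqrt N\big|\le C\sqrt d$.

**(F3)** [16, Thm. 3.3] Let $X\in\mathbb R^{p\times m}$, $m\le p$, have independent centered columns of norm $\sqrt p$, whose marginals along unit vectors have $\psi_1$ norm at most $C$. Put $L=\log(e\sqrt{p/m})$. With probability at least $1-C'e^{-c\sqrt mL}$,

$$\|p^{-1}X^\top X-I\|_2\le C'L\sqrt{m/p}.$$

**(F4)** (Mendelson's small-ball inequality [17, Prop. 5.1].) Let $\phi_1,\dots,\phi_N$ be i.i.d. vectors, let $\varepsilon_i$ be independent random signs, and let $\mathcal T$ be a set of vectors. Put $q=\inf_{u\in\mathcal T}\mathbb P(|\langle\phi_1,u\rangle|\ge1/2)$. For $x>0$, with probability at least $1-e^{-x^2/2}$,

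$$\inf_{u\in\mathcal T}\Big(\sum_i\langle\phi_i,u\rangle^2\Big)^{1/2}\ge\frac{q\sqrt N-x}4-2\,\mathbb E\sup_{u\in\mathcal T}\Big\langle N^{-1/2}\sum_i\varepsilon_i\phi_i,u\Big\rangle.$$

**(F5)** [12, Chs. 4–5] Under a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\mu I\succ0$, the Poincaré inequality $\operatorname{Var}f\le\mu^{-1}\mathbb E\|\nabla f\|_2^2$ holds. Every $1$-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-\mu x^2/2}$.

### B. Proof of Lemma 2

The first claim is (F2). For the second, let $X$ have columns $(a_{ij}a_{il})_{j<l}\in\mathbb R^p$, where $p=d(d-1)/2$. Then

$$G=d\,\mathbf 1\mathbf 1^\top+2X^\top X\succeq2X^\top X.$$

By (F1), fact (F3) applies. Its error bound is at most $\epsilon/2$ when $m\le c_\epsilon d^2$. Its failure probability tends to zero uniformly, because $\sqrt mL\ge\log(e\sqrt p)$ for $1\le m\le p$. ∎

### C. The Sampling Error

**Lemma 11.** *Let Assumptions 1 and 3 hold and $n\ge\log d$. Then $\|E\|_{\max}\le C\sqrt{\log d/n}$ with probability at least $1-1/d$. Moreover,*

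$$\operatorname{tr}E=O_2\big(\sqrt{d/n}\big),\qquad U_j=td\,\Sigma_{jj}+O_2\big(\sqrt d+d/\sqrt n\big).$$

*Proof:* The first claim follows from Bernstein's inequality and a union bound. The second follows from $\operatorname{Var}(\operatorname{tr}S)=2\operatorname{tr}(\Sigma^2)/n$.

For the third, regress each $x_s$ on its $j$-th coordinate. This gives

$$\sqrt n\,Ee_j=\sqrt{S_{jj}}\,g+\frac{\sqrt nE_{jj}}{\Sigma_{jj}}\,\Sigma e_j,$$

where $g\sim N(0,\Sigma-\Sigma e_je_j^\top\Sigma/\Sigma_{jj})$ is independent of $S_{jj}$, and $g_j=0$. All fixed moments of $\sqrt nE_{jj}$ are bounded, and $\|\Sigma e_j\|_2\le\kappa$. Deleting coordinate $j$ and expanding the square gives $U_j=S_{jj}\|g\|_2^2+O_2(1)$. The two independent factors are $\Sigma_{jj}+O_2(n^{-1/2})$ and $td+O_2(\sqrt d)$. ∎

## Appendix B: Proof of Theorem 5

We choose $c_\alpha$ last. The hypotheses give $d\ge c_\alpha^{-2}$ and $m\ge d^{3/2}/c_\alpha$. We may thus assume that $d$ is large and that $m_0$ exceeds any required multiple of $kd\log d$.

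By Lemma 11 and Chebyshev's inequality, outside an event of probability $C_\alpha(1/d+1/n)$,

$$|\operatorname{tr}E|\le\frac{\alpha td}{\sqrt n},\qquad \|E\|_{\max}\le C\sqrt{\frac{\log d}n},\qquad \sum_jU_j\le(1+\alpha)t^2d^2.\tag{8}$$

Condition on such an $S$. Then

$$\|\beta(E)\|_2^2=(\operatorname{tr}E)^2+\frac2n\sum_jU_j\le\frac{3\kappa^2d^2}{n}.$$

### A. The First Two Batches

By (7) and Chebyshev's inequality, $\beta(\Sigma)$ is feasible in Step 1 with probability at least $1-C/m_0$. It has at most $kd$ nonzero coordinates. Minimality and feasibility then show that $h=\beta^{(1)}-\beta(\Sigma)$ satisfies

$$\|h\|_1\le2\sqrt{kd}\,\|h\|_2,\qquad \sum_{i\in\mathcal I_1}\langle\phi_i,h\rangle^2\le24\kappa^2m_0v.$$

Apply (F4) to the unit vectors with $\ell_1$ norm at most $2\sqrt{kd}$. The Paley–Zygmund inequality and (F1) give $q\ge1/144$. Since $\phi_i$ has entries $\pm1$, the expected supremum is at most $C\sqrt{kd\log d}$. Taking $x=q\sqrt{m_0}/2$, we obtain $\|h\|_2\le C\sqrt v$ outside a further event of probability $e^{-cm_0}$.

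Now $\|\beta(S)-\beta^{(1)}\|_2\le C\sqrt v$. Condition also on the first batch. By (7), Bernstein's inequality and a union bound,

$$\|\tilde\beta-\beta(S)\|_{\max}\le C\sqrt{v\log d/m_0}$$

with probability at least $1-1/d$.

Let $\mathcal G$ be the event that (8) and all these bounds hold. It is determined by $S$ and the first two batches, and $\mathbb P(\mathcal G^c)\le C_\alpha(1/d+1/n)$.

On $\mathcal G$, our choice of $C_1$ gives $|\tilde\beta_{jl}-2\Sigma_{jl}|\le\lambda$, $|E_{jl}|\le\lambda/2$ and $|\hat\beta_0-\operatorname{tr}S|\le\lambda$. Thresholding therefore yields

$$|\hat\beta_{jl}-2\Sigma_{jl}|\le2\lambda\,1\{\Sigma_{jl}\ne0\}.\tag{9}$$

Put $\delta=\beta(S)-\hat\beta$ and $\delta_{j\cdot}=(\delta_{jl})_{l\ne j}$. Expanding squares and using (9),

$$\Big|\frac n4\|\delta_{j\cdot}\|_2^2-U_j\Big|\le2nk\lambda^2\le C_\alpha(1+\gamma)k\log d.\tag{10}$$

Hence $n\|\delta\|_2^2\le2\sum_jU_j+5nkd\lambda^2$. Also $nkd\lambda^2\le C_\alpha c_\alpha d^2$ and $\lambda^2\le C_\alpha c_\alpha\sqrt d$. For small $c_\alpha$, it follows that on $\mathcal G$,

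$$n\|\delta\|_2^2\le2(1+2\alpha)t^2d^2,\qquad \hat t\ge(1-2\alpha)t.\tag{11}$$

### B. The Variance of the Energy Estimates

Condition on $S$ and the first two batches, with $\mathcal G$ holding. Fix $j$ and put $g_i=r_i(a_{ij}a_{il})_{l\ne j}$. These vectors are i.i.d. with mean $\delta_{j\cdot}$, and

$$T_j=\frac1{m_1(m_1-1)}\sum_{i\ne i'}\langle g_i,g_{i'}\rangle.$$

With $\Gamma=\operatorname{Cov}(g_i)$, we thus have

$$\mathbb ET_j=\|\delta_{j\cdot}\|_2^2,\qquad \operatorname{Var}T_j=\frac{4\,\delta_{j\cdot}^\top\Gamma\delta_{j\cdot}}{m_1}+\frac{2\|\Gamma\|_F^2}{m_1(m_1-1)}.$$

The matrix $\mathbb Eg_ig_i^\top\succeq\Gamma$ has entries $\mathbb E[r_i^2a_{il}a_{il'}]$. Its diagonal entries equal $\omega=\|\delta\|_2^2+\sigma^2$. By Bessel's inequality and (7), the squares of its other entries sum to at most $2\mathbb Er_i^4\le162\omega^2$. Consequently,

$$\|\Gamma\|_2\le14\omega,\qquad \|\Gamma\|_F^2\le(d+162)\omega^2.$$

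We have $\sum_j\|\delta_{j\cdot}\|_2^2\le2\|\delta\|_2^2$ and $m_1-1\ge(1-3\alpha)m$. Together with (11), these bounds give

$$\sum_j\operatorname{Var}\Big(\frac{nT_j}{4\hat td}\Big)\le C\gamma+\frac{(1+162/d)(n\omega)^2}{8\hat t^2m_1(m_1-1)}\le C\gamma+(1+C\alpha)\rho(t).\tag{12}$$

### C. The Bias

The conditional bias of $nT_j/(4\hat td)$ is

$$\frac1{\hat td}\Big[\Big(\frac n4\|\delta_{j\cdot}\|_2^2-U_j\Big)+\big(U_j-td\,\Sigma_{jj}\big)+d(t-\hat t)\Sigma_{jj}\Big].$$

On $\mathcal G$, we have $d|t-\hat t|\le\lambda+|\operatorname{tr}E|$. By (10) and Lemma 11, the sum of the squared biases, restricted to $\mathcal G$, has expectation at most

$$C_\alpha\Big(\frac{(1+\gamma)^2k^2\log^2d}{d}+1+\frac dn\Big).$$

Clipping cannot increase the error, and it bounds the loss by $\kappa^2d$. The event $\mathcal G^c$ therefore contributes at most $C_\alpha(1+d/n)$. Adding (12) proves (4).

For $\hat\Sigma$, (9) bounds the off-diagonal squared error before projection by $kd\lambda^2$ on $\mathcal G$. The projection cannot increase the Frobenius error, and it again bounds the loss by $\kappa^2d$. ∎

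## Appendix C: Proof of Theorem 6

### A. Fisher Information in a Linear Sketch

**Lemma 12.** *Let $W\in\mathbb R^N$ have density $e^{-\Psi}$, where $\Psi\in C^2$ and $\|\nabla^2\Psi-I\|_2\le\epsilon\le1/2$. Observe $y=B_\theta W+\sigma\xi$, where $B_\theta$ is smooth in $\theta$, $\sigma>0$, and $\xi\sim N(0,I)$ is independent of $W$.*

*Fix $\theta$ and directions $h_1,\dots,h_d$. Put $B=B_\theta$, $\dot B_j=\partial_{h_j}B_\theta$ and $K=BB^\top+\sigma^2I$. If $\dot B_j\mathbb EW=0$ for all $j$, then the Fisher informations $J_j$ in these directions satisfy*

$$\sum_jJ_j\le\frac2{(1-\epsilon)^3}\,\operatorname{tr}\big(B^\top K^{-1}B\big)\,\Big\|\sum_j\dot B_j^\top K^{-1}\dot B_j\Big\|_2.$$

In our application each of the last two factors is reduced by compression. This produces the square in $(1+\gamma)^2$.

*Proof:* Keep $K$ fixed at its value at $\theta$, and put $z=K^{-1/2}y$ and $M=K^{-1/2}B$. Then $M^\top M\prec I$. Let $e^{-\Phi}$ be the density of $z$, and let $\hat W(z)=\mathbb E[W\mid z]$. Both $\Phi$ and $\hat W$ are smooth because $\sigma>0$.

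*Step 1: the conditional law.* Write $\Psi(w)=\|w\|_2^2/2+\varphi(w)$, so that $\|\nabla^2\varphi\|_2\le\epsilon$. If $\varphi$ were constant, $z$ would be standard Gaussian and $\zeta=W-M^\top z$ would be an independent $N(0,I-M^\top M)$ vector.

In general, the joint law is this Gaussian law reweighted by $e^{-\varphi(M^\top z+\zeta)}$. Given $z$, the potential of $\zeta$ therefore has Hessian at least $(1-\epsilon)I$. Differentiating under the integral gives

$$\nabla^2\Phi=I+M\big(\mathbb E[\nabla^2\varphi(W)\mid z]-\operatorname{Cov}(\nabla\varphi(W)\mid z)\big)M^\top,$$

$$\nabla\hat W=\big(I-\operatorname{Cov}(\zeta,\nabla\varphi(W)\mid z)\big)M^\top.$$

By (F5), the conditional covariances of $\zeta$ and $\nabla\varphi(W)$ have norms at most $1/(1-\epsilon)$ and $\epsilon^2/(1-\epsilon)$. Their cross-covariance thus has norm at most $\epsilon/(1-\epsilon)$. It follows that $\nabla^2\Phi$ is bounded, and

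$$\nabla^2\Phi\preceq(1+\epsilon)I,\qquad \|\nabla\hat W\|_F\le\frac{\|M\|_F}{1-\epsilon}.\tag{13}$$

*Step 2: the score.* Put $u_j=K^{-1/2}\dot B_j\hat W$. For a smooth compactly supported $f$,

$$\partial_{h_j}\mathbb Ef(z)=\mathbb E\langle\nabla f(z),K^{-1/2}\dot B_jW\rangle=\mathbb E\langle\nabla f,u_j\rangle.$$

For a vector field $u$, define $\mathcal Du=\langle u,\nabla\Phi\rangle-\operatorname{div}u$. Integration by parts gives $\mathbb E\langle\nabla f,u\rangle=\mathbb E[f\,\mathcal Du]$. The score in direction $h_j$ is therefore $\mathcal Du_j$.

Since $\partial_i\mathcal Du=\mathcal D(\partial_iu)+(\nabla^2\Phi\,u)_i$, two integrations by parts give the standard identity

$$\mathbb E(\mathcal Du)^2=\mathbb E[u^\top\nabla^2\Phi\,u]+\mathbb E\operatorname{tr}[(\nabla u)^2].$$

It extends from compactly supported fields to the Lipschitz fields $u_j$ by a cutoff. Hence

$$J_j\le(1+\epsilon)\mathbb E\|u_j\|_2^2+\mathbb E\|\nabla u_j\|_F^2.$$

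*Step 3: summation.* The linear map $(W,\xi)\mapsto z$ has norm one, so $z$ satisfies the Poincaré inequality with constant $1/(1-\epsilon)$. Since $\mathbb Eu_j=0$, we obtain $J_j\le\frac2{1-\epsilon}\mathbb E\|\nabla u_j\|_F^2$. Finally,

$$\sum_j\|\nabla u_j\|_F^2=\operatorname{tr}\Big[(\nabla\hat W)^\top\Big(\sum_j\dot B_j^\top K^{-1}\dot B_j\Big)\nabla\hat W\Big].$$

The claim follows from (13) and $\|M\|_F^2=\operatorname{tr}(B^\top K^{-1}B)$. ∎

### B. A Log-Concave Substitute for the Wishart Law

**Lemma 13.** *Let $S_0$ be the sample covariance matrix of $n$ standard Gaussian vectors. If $0<\epsilon\le1/2$ and $n\ge C_\epsilon d$, there is a random $W\in\mathbb S^d$ such that:*

- *its density satisfies the hypothesis of Lemma 12;*
- *$\mathbb EW$ is a multiple of $I$;*
- *the laws of $\sqrt{2/n}\,W$ and $S_0$ are within $e^{-d}$ in total variation.*

*Proof:* The density of $S_0$ is proportional to $\exp(-\frac n2\operatorname{tr}\psi_0(S_0))$, where $\psi_0(x)=x-b\log x$ and $b=(n-d-1)/n$. For large $C_\epsilon$, the interval $[1-\epsilon/4,1+\epsilon/4]$ contains $b$, and $|\psi_0''-1|\le\epsilon$ on it.

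Extend $\psi_0$ from this interval to a $C^2$ function $\psi$ on $\mathbb R$ that is quadratic on each side. Let $\tilde S\in\mathbb S^d$ have density proportional to $\exp(-\frac n2\operatorname{tr}\psi(\tilde S))$, and put $W=\sqrt{n/2}\,\tilde S$.

The eigenvalues of the Hessian of $\operatorname{tr}\psi$ are divided differences of $\psi'$, so they lie in $[1-\epsilon,1+\epsilon]$. This proves the first claim. Orthogonal invariance gives $\mathbb E\tilde S=\bar bI$, which is the second.

The potential $V$ of $\tilde S$ has Hessian at least $(n/4)I$ and is minimized at $bI$. By integration by parts,

$$\frac n4\,\mathbb E\|\tilde S-bI\|_F^2\le\mathbb E\langle\nabla V(\tilde S),\tilde S-bI\rangle=\frac{d(d+1)}2.$$

Thus $|\bar b-b|\le\sqrt{2(d+1)/n}$, and $|\bar b-1|\le\epsilon/8$ for large $C_\epsilon$. Applying (F5) to $u^\top\tilde Su$ over a $1/4$-net of the unit sphere gives

$$\mathbb P\big(\|\tilde S-\bar bI\|_2>\epsilon/8\big)\le2\cdot9^de^{-n\epsilon^2/2048}\le e^{-d}.$$

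So $\tilde S$ lies in $\{H:\|H-I\|_2\le\epsilon/4\}$ with probability at least $1-e^{-d}$. By (F2), so does $S_0$. The two densities are proportional on this set, which proves the third claim. ∎

### C. Completion of the Proof

Let $\Sigma=\operatorname{diag}(\theta)$ with $\theta\in[t_-,t_+]^d$, and put $R=\Sigma^{1/2}$. Then $S$ has the law of $RS_0R$. We may assume that the estimator takes values in $[t_-,t_+]^d$. Replacing $S_0$ by $\sqrt{2/n}\,W$ from Lemma 13 changes its risk by at most $\kappa^2de^{-d}$.

The model becomes $y=B_\theta W+\sigma\xi$, where

$$(B_\theta H)_i=\sqrt{2/n}\;a_i^\top RHRa_i.$$

Suppose first that $\sigma>0$. Take $h_j=e_j-\mathbf 1/d$. By (2), $B_\theta I$ depends only on $\sum_j\theta_j$. Hence $\dot B_j\mathbb EW=0$, and Lemma 12 applies.

Let $\Lambda=\|\sum_j\dot B_j^\top K^{-1}\dot B_j\|_2$. The operators $\dot B_j$ are the partial derivatives $\partial_jB$ minus their average over $j$. Centering reduces a sum of squares, so

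$$\Lambda\le\sup_{\|H\|_F=1}\sum_j\|K^{-1/2}(\partial_jB)H\|_2^2.$$

*The first bound in (6).* Direct differentiation gives

$$\big((\partial_jB)H\big)_i=\sqrt{\frac2{n\theta_j}}\;a_{ij}\,(ARHe_j)_i.$$

Since $a_{ij}^2=1$,

$$\sum_j\|(\partial_jB)H\|_2^2\le\frac{2t_+}{nt_-}\|A\|_2^2\|H\|_F^2.$$

For $w\in\mathbb R^m$ we also have

$$\|B^\top w\|_F^2=\frac2n\Big\|R\Big(\sum_iw_ia_ia_i^\top\Big)R\Big\|_F^2\ge\frac{2t_-^2}{n}\,w^\top Gw.$$

Thus $nK\succeq\nu I$, where $\nu=2t_-^2\lambda_{\min}(G)+n\sigma^2$. Finally, $\operatorname{tr}(BB^\top)=2m(\operatorname{tr}\Sigma)^2/n$. These estimates give

$$\Lambda\le\frac{2t_+\|A\|_2^2}{t_-\nu},\qquad \operatorname{tr}(B^\top K^{-1}B)\le\frac{2mt_+^2d^2}{\nu}.$$

*The second bound in (6).* We have $\partial_jB=BL_j$, where

$$L_jH=\frac{e_je_j^\top H+He_je_j^\top}{2\theta_j},\qquad \|L_jH\|_F\le\frac{\|He_j\|_2}{t_-}.$$

Since $B^\top K^{-1}B\preceq I$, it follows that $\Lambda\le t_-^{-2}$ and

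$$\operatorname{tr}(B^\top K^{-1}B)\le\operatorname{rank}B\le\min\{m,d^2\}.$$

Lemma 12 now gives $\sum_jJ_j\le\mathcal J$ throughout $[t_-,t_+]^d$.

*The van Trees step.* Give the coordinates of $\theta$ independent densities proportional to $\sin^2\big(\pi(x-t_-)/(t_+-t_-)\big)$ on $[t_-,t_+]$. Each vanishes at the endpoints and has Fisher information $4\pi^2/(t_+-t_-)^2$.

Let $Z_j$ be the derivative in direction $h_j$ of the joint log-density of $(\theta,y)$. Integration by parts gives $\mathbb E[(\hat\theta_j-\theta_j)Z_j]=1-1/d$. The prior and likelihood scores are uncorrelated, so

$$\sum_j\mathbb EZ_j^2\le\mathcal J+\frac{4\pi^2d}{(t_+-t_-)^2}.$$

Summing over $j$ and applying the Cauchy–Schwarz inequality proves (5) for $\sigma>0$.

For $\sigma=0$, note that $\mathcal J$ is nonincreasing in $\sigma$. The risk of a bounded continuous estimator is continuous as $\sigma\downarrow0$, so (5) holds for such estimators. They are dense in $L^2$ of the noiseless marginal law of $y$, so it holds for all estimators. ∎

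## Appendix D: Proofs of the Minimax Theorems

For the lower bounds, we apply Theorem 6 conditionally on the design. Its prior does not depend on the design and is supported on matrices satisfying Assumption 3. The term $\kappa^2de^{-d}$ is negligible for large $d$. We also use $\mathcal R_F\ge\mathcal R$.

### A. Proof of Theorem 7

For the upper bounds, use Theorem 5 with $\alpha=1/8$ when $1+\gamma\le c_\alpha\sqrt d$. Otherwise use the estimator $I$.

For the lower bound, take $\epsilon=1/2$ and $[t_-,t_+]=[1/\kappa,\kappa]$. Work on the event of Lemma 2, which has probability at least $1/2$.

If $m\le c_{1/2}d^2$, then $\gamma\ge1$, and (6) gives

$$\mathcal J\lesssim\frac{d^2m(m+d)}{(d^2+n\sigma^2)^2}\lesssim\frac{d^2}{(1+\gamma)^2}+d.$$

If $m>c_{1/2}d^2$, then $1+\gamma\asymp1+n\sigma^2/m$ and $\|A\|_2^2\lesssim m$. In this case (6) gives

$$\mathcal J\lesssim d^2\min\Big\{\frac{m^2}{(n\sigma^2)^2},1\Big\}\lesssim\frac{d^2}{(1+\gamma)^2}.$$

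In both cases, (5) yields $\mathcal R\gtrsim\min\{d,(1+\gamma)^2\}$. ∎

### B. Proof of Theorem 8

Let $t_*\in\{1/\kappa,\kappa\}$ maximize $\rho$. For fixed $\alpha$, the remainder in (4) is $o(\gamma^2)$. So is the additional Frobenius term when $n\ge kd\log d$. Since $\rho(t_*)\asymp\gamma^2$, letting $\alpha\to0$ sufficiently slowly proves the upper bounds.

For the lower bound, fix a small $\epsilon$. Choose $[t_-,t_+]\subset[1/\kappa,\kappa]$ containing $t_*$, with $t_+=(1+\epsilon)t_-$. The condition $\gamma=o(\sqrt d)$ implies $m/d\to\infty$. On the event of Lemma 2, we therefore have $\|A\|_2^2\le(1+o(1))m$. On the same event,

$$2t_-^2\lambda_{\min}(G)+n\sigma^2\ge(1-\epsilon-o(1))\,(2t_-^2d^2+n\sigma^2).$$

For $m\le c_\epsilon d^2$ this is Lemma 2. For $m>c_\epsilon d^2$ it holds because $\gamma\to\infty$ then forces $d^2=o(n\sigma^2)$.

Substituting into (6) gives

$$\mathcal J\le(1+C\epsilon+o(1))\,\frac{d^2}{\rho(t_*)}.$$

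The prior term in (5) is at most $C_\epsilon d$, which is $o(d^2/\rho(t_*))$ because $\gamma^2=o(d)$. The event of Lemma 2 has probability $1-o(1)$, so $\mathcal R\ge(1-C\epsilon-o(1))\rho(t_*)$. Now let $\epsilon\to0$. ∎

### C. Proof of Theorem 9

Take $\epsilon=1/2$ and $[t_-,t_+]=[1/\kappa,\kappa]$ in Theorem 6. Every design satisfies $\mathcal J\lesssim\min\{m,d^2\}$, which gives the first lower bound. Every design also satisfies $\|A\|_2^2\le md$. If $n\sigma^2\ge md$, then (6) gives $\mathcal J\lesssim d$, which proves the second lower bound.

The estimator $I$ always has risk $O(d)$. It remains to construct a design when $\sigma=0$ and $m\ge2d+1$.

Put $\ell=\lfloor(m-1-d)/d\rfloor\asymp m/d$. For each $j$, draw $\ell$ indices independently and uniformly from $\{1,\dots,d\}\setminus\{j\}$. Measure with $\mathbf 1$, with each $\mathbf 1-2e_j$, and with $\mathbf 1-2e_j-2e_l$ for each drawn pair. This uses at most $m$ sign vectors. Writing $Q(a)=a^\top Sa$, we recover each drawn entry from

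$$8S_{jl}=Q(\mathbf 1)-Q(\mathbf 1-2e_j)-Q(\mathbf 1-2e_l)+Q(\mathbf 1-2e_j-2e_l).$$

By Lemma 11, choose $b=C\log d$ so that $\mathcal G_0=\{n\|E\|_{\max}^2\le b\}$ has probability at least $1-1/d$. Put $Y_{jl}=\min\{nS_{jl}^2,b\}$, and let $P_j$ be the average of $Y_{jl}$ over the indices drawn for $j$.

On $\mathcal G_0$, we have $Y_{jl}=nE_{jl}^2$ whenever $\Sigma_{jl}=0$. Hence

$$\Big|\sum_{l\ne j}Y_{jl}-U_j\Big|\le kb\lesssim\sqrt d.$$

Given $S$, the mean of $P_j$ is $(d-1)^{-1}\sum_{l\ne j}Y_{jl}$. Its conditional variance satisfies

$$\mathbb E\operatorname{Var}(P_j\mid S)\le\frac{\sum_{l\ne j}\mathbb EY_{jl}^2}{\ell(d-1)}\lesssim\frac{1+kb^2/d}{\ell}\lesssim\frac1\ell.$$

Lemma 11 and $n\ge d$ now give

$$\mathbb E\big[1_{\mathcal G_0}(P_j-t\Sigma_{jj})^2\big]\lesssim\frac1\ell+\frac1d.$$

By Jensen's inequality, the same bound holds for $\bar P=d^{-1}\sum_jP_j$ as an estimate of $t^2$. Clip $\sqrt{\bar P}$ to $[1/\kappa,\kappa]$ to obtain $\hat t$, and clip $P_j/\hat t$ to the same interval to obtain $\hat\theta_j$. Then

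$$|\hat\theta_j-\Sigma_{jj}|\lesssim|P_j-t\Sigma_{jj}|+|\bar P-t^2|.$$

The event $\mathcal G_0^c$ contributes at most $\kappa^2$ to the risk. The total risk is therefore $O(d/\ell+1)=O(1+d^2/m)$. ∎
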